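# Nearly Tight Bounds on the Sample Complexity of Mixing MDPs with Time-varying Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average-reward Markov decision process (MDP) whose deterministic stationary policies all mix within $t_{\rm mix}$ steps can be solved with a number of generative-model samples that is linear in $t_{\rm mix}$. We show that this fails when the rewards change with time, even if they are known and the transition matrix is fixed. With $S$ states and rewards of period at most $K$, finding an $\epsilon$-optimal policy requires $\Omega(t_{\rm mix}\min\{K,t_{\rm mix},S\}\,\epsilon^{-2})$ samples per state-action pair, even with adaptive sampling. The worst-case dependence on $t_{\rm mix}$ is therefore quadratic. We match this bound with oblivious samples, up to a subpolynomial factor in general and up to logarithmic factors for small $\epsilon$. Both bounds extend to finite horizons.

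## 1 Introduction

We study how many samples from a generative model are needed to compute a near-optimal policy of an MDP that mixes. Jin and Sidford [1] assumed that every deterministic stationary policy mixes within $t_{\rm mix}$ steps. They improved the dependence on $t_{\rm mix}$ from quadratic [2, 3] to linear, and proved that linear dependence is necessary. Their algorithm uses *oblivious* samples, meaning a number per state-action pair that is fixed in advance. Later work obtained the optimal dependence on the accuracy as well [4, 7].

These results concern a reward that never changes. In inventory control, one of the motivating applications in [1], prices may follow a known calendar while the dynamics stay fixed. Finite-horizon models also commonly pair fixed transitions with step-dependent rewards [14]. Does the linear bound extend to these problems?

There is reason to expect that it does. Known rewards add no unknown parameter, and one set of oblivious samples can be used at every time step. There is also reason to doubt that any bound in terms of $t_{\rm mix}$ exists. The optimal policy now varies with time, and such a policy need not mix.

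We show that the answer lies in between. The dependence on $t_{\rm mix}$ can be quadratic, and up to lower-order factors it is never worse, however the rewards vary.

### 1.1 Problem Setup

An MDP has a state space $\mathcal S$ of size $S$, an action set $\mathcal A_s$ at each state, and $\mathrm{A_{tot}}=\sum_s|\mathcal A_s|$ state-action pairs. It also has:

- an unknown, time-independent transition matrix $P$, where a query to the generative model at $(s,a)$ returns an independent sample from the row $P_{s,a}$;
- known rewards $r_h(s,a)\in[0,1]$ for times $h=0,1,\dots$, of *period at most $K$*, meaning that $r_{h+k}=r_h$ for some $k\le K$ and all $h$;
- a horizon $H\in\mathbb N\cup\{\infty\}$.

A policy is a sequence $\pi=(\pi_h)$ of maps from states to distributions over actions. When $H=\infty$ we take policies to be periodic, with any period. The value of $\pi$ is
$$V^\pi(s)=\frac1H\,\mathbb E^\pi\Big[\sum_{h<H}r_h(s_h,a_h)\,\Big|\,s_0=s\Big],$$
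read as a limit when $H=\infty$. A policy is *$\epsilon$-optimal* if $V^\pi(s)\ge\sup_{\pi'}V^{\pi'}(s)-\epsilon$ for all $s$.

The case $K=1$, $H=\infty$ is the average-reward MDP (AMDP) of [1]. The case $K=H<\infty$ allows arbitrary rewards. We use the mixing assumption of [1] unchanged.

**Assumption 1.** For every deterministic stationary policy $\pi$, the transition matrix $P^\pi$ has a stationary distribution $\nu^\pi$ with $\|(P^\pi)^{t_{\rm mix}}(s,\cdot)-\nu^\pi\|_1\le\frac12$ for all $s$.

### 1.2 Results

Both of our bounds are governed by
$$B:=\min\big\{H,\ t_{\rm mix}\cdot\min\{K,\,t_{\rm mix},\,S\}\big\}.$$

**Theorem 1.** There is an algorithm that, given an MDP satisfying Assumption 1, the bound $t_{\rm mix}$, and $\epsilon,\delta\in(0,1)$, returns an $\epsilon$-optimal deterministic policy with probability $1-\delta$. The number of oblivious samples it uses is
$$O\Big(\mathrm{A_{tot}}\Big[\frac{B}{\epsilon^2}+\frac B\epsilon\,2^{O(\sqrt{\log(2B/\epsilon)})}\Big]\log\frac2\epsilon\,\log\frac{2\mathrm{A_{tot}}B}{\epsilon\delta}\Big).$$

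This is $\widetilde O(\mathrm{A_{tot}}B^{1+o(1)}\epsilon^{-2})$ for every $\epsilon$. It is $\widetilde O(\mathrm{A_{tot}}B\epsilon^{-2})$ when $\epsilon\le B^{-c}$, for any fixed $c>0$. Our main result is the corresponding lower bound.

**Theorem 2.** There are constants $C_0,\epsilon_0>0$ such that the following holds for all $S\ge6$, $A\ge2$, $K\ge3$, $t_{\rm mix}\ge C_0$, $C_0\le H\le\infty$ and $\epsilon\in(0,\epsilon_0)$. Suppose an algorithm returns an $\epsilon$-optimal policy with probability at least $3/4$ on every MDP with these parameters, $A$ actions per state, and satisfying Assumption 1. Then it makes $\Omega(\mathrm{A_{tot}}B\epsilon^{-2})$ queries on some instance.

The algorithm in Theorem 2 may query adaptively and may return a randomized policy. In the hard instances all *randomized* stationary policies also mix within $t_{\rm mix}$ steps, so the stronger mixing assumption of [2, 3] does not help.

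For $S\ge t_{\rm mix}$ the theorems have the following consequences.

- **Short periods.** For $K\le t_{\rm mix}$, periodic rewards multiply the sample complexity of AMDPs by about $K$, although the number of unknowns is unchanged.
- **Long periods.** The cost stops growing at $K=t_{\rm mix}$. From then on it is about $\mathrm{A_{tot}}t_{\rm mix}^2\epsilon^{-2}$.
- **Finite horizons.** With arbitrary rewards, a mixing time of order $\sqrt H$ is already as hard as having no mixing guarantee.

### 1.3 Approach

For the lower bound, the agent moves around a cycle of length $k$ and is paid when its position agrees with the clock. At rate $q\approx1/t_{\rm mix}$ it reaches a state shared by positions $i$ and $-i$, and may continue from either. A stationary policy cannot tell from which position it arrived. It is therefore reflected on half of these visits, and it forgets its phase after $O(1/q)$ steps.

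A policy that reads the clock can decline every reflection and stay in phase. Once it falls out of phase, however, only one reflection in $k$ would repair the error, so recovery takes $k/q$ steps. The learner must therefore distinguish failure probabilities of order $q/k$ to relative accuracy $\epsilon$.

For the upper bound, we show that optimal value vectors always have span $O(B)$. We apply Assumption 1 to the policy that is greedy for the pointwise maximum of the value vectors in a time window. This policy reaches a valuable state at the right time with probability at least of order one over the window length. The span bound reduces the problem to horizon $O(B/\epsilon)$. We solve that problem by recursive variance reduction, which avoids drawing a full batch of samples for each time step.

### 1.4 Previous Work

| Rewards | Result | Samples for $H=\infty$ |
|---|---|---|
| Fixed | lower bound [1] | $\Omega(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-2})$ |
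| | mirror descent [2] | $\widetilde O(\mathrm{A_{tot}}t_{\rm mix}^2\epsilon^{-2})$ |
| | discounted reduction [1] | $\widetilde O(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-3})$ |
| | discounted reduction [4] | $\widetilde O(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-2})$ |
| | discounted reduction [7] | $O(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-2}\log(\mathrm{A_{tot}}/\delta))$ |
| Time-varying | **lower bound (Theorem 2)** | $\Omega(\mathrm{A_{tot}}t_{\rm mix}^2\epsilon^{-2})$ |
| | **Theorem 1** | $\widetilde O(\mathrm{A_{tot}}t_{\rm mix}^{2+o(1)}\epsilon^{-2})$ |

*Table 1. Sample complexity of mixing MDPs. The last two rows take $K,S\ge t_{\rm mix}$.*

**AMDPs.** The mixing time can be replaced by the span of the optimal bias, which is $O(t_{\rm mix})$ for fixed rewards [5, 6]. Wang, Wang and Yang [5] prove a lower bound for adaptive sampling in terms of the diameter. Zurek and Chen [7] determine the span-based complexity of oblivious sampling up to constants.

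**Time-varying rewards.** Periodic MDPs go back to Riis [15]. They are usually handled by adding the clock to the state, as in [16]. This multiplies the number of state-action pairs by the period and violates Assumption 1. Even-Dar, Kakade and Mansour [17] allow changing rewards, but assume that every policy contracts in a single step, which makes time-varying policies mix too. Federgruen, Schweitzer and Tijms [18] study when the undiscounted Bellman operator is a multistep span contraction. We know of no earlier lower bound for our problem that is superlinear in $t_{\rm mix}$, and of no earlier upper bound independent of $K$ and $H$.

**Techniques.** The leave-one-out analyses in [12, 13] describe the influence of a transition row by one scalar. With time-varying rewards there is one scalar per time step. We build instead on total-variance bounds [11] and variance-reduced value iteration [10], in the reward-shaping form used in [8]. Chen, Lu and Zhang [9] reuse estimates at several time scales. Their method keeps consecutive iterates close, whereas our value vectors can change abruptly. They also extract a stationary policy from a pointwise maximum of iterates, a device related to Lemma 2. Lemma 1 is standard (see [4, 19]), and our final testing argument is the usual one for bandits [20].

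### 1.5 Notation

In proofs we write $t=t_{\rm mix}$. Inequalities and maxima of vectors are entrywise, and $\mathrm{sp}(v)=\max_sv(s)-\min_sv(s)$. We let $(Tv)(s)=\max_aP_{s,a}v$. The operator $T$ is monotone, commutes with adding constants, and neither raises the maximum nor lowers the minimum of a vector.

The *optimal value vectors* of a time interval $[h_0,h_1)$ are given by $v^\star_{h_1}=0$ and
$$v^\star_h(s)=\max_aQ_h(s,a),\qquad Q_h(s,a)=r_h(s,a)+P_{s,a}v^\star_{h+1}.$$
The *regret* of a policy on this interval from $s$ is $v^\star_{h_0}(s)$ minus the policy's expected total reward.

## 2 Upper Bound

We first bound the span of the optimal value vectors (Lemma 3). We then reduce to short intervals (Lemma 4) and apply a finite-horizon solver (Lemma 5). Assumption 1 holds throughout.

**Lemma 1.** For each deterministic stationary $\pi$ there is a distribution $\psi$ with $(P^\pi)^{2t}(x,\cdot)\ge\frac12\psi$ for all states $x$.

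*Proof.* Let $M=(P^\pi)^t$ and $\nu=\nu^\pi$. For all $x,y,z$,
$$M(x,z)M(z,y)\ge\nu(z)\nu(y)-\nu(y)\big(\nu(z)-M(x,z)\big)^+-\nu(z)\big(\nu(y)-M(z,y)\big)^+.$$
Sum over $z$, minimize over $x$, and sum over $y$. Each row of $M$ is within total variation distance $\frac14$ of $\nu$, so $\sum_y\min_xM^2(x,y)\ge1-\frac14-\frac14$. ∎

**Lemma 2.** Let $f_1,\dots,f_m\ge0$ be vectors, and suppose $w=\max_if_i$ satisfies $Tw\ge w-\eta$. Then for some $i$,
$$\min_s\,(T^{2t}f_i)(s)\ge\frac{\|w\|_\infty-4t\eta}{2\min\{m,S\}}.$$

*Proof.* Choose a deterministic stationary $\pi$ with $P^\pi w=Tw$, and take $\psi$ from Lemma 1. At a state $s$ that maximizes $w$,
$$\|w\|_\infty-2t\eta\le\big((P^\pi)^{2t}w\big)(s)\le\tfrac12\psi^\top w+\tfrac12\|w\|_\infty.$$
Hence $\psi^\top w\ge\|w\|_\infty-4t\eta$. Some set of at most $\min\{m,S\}$ of the $f_i$ has sum at least $w$. One of these satisfies $\psi^\top f_i\ge\psi^\top w/\min\{m,S\}$. Finally, $T^{2t}f_i\ge(P^\pi)^{2t}f_i\ge\frac12\psi^\top f_i$. ∎

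**Lemma 3.** The optimal value vectors of every finite interval in $[0,H)$ have span at most $\bar B:=1152B$.

*Proof.* The bound $H$ is immediate. We prove the bound $1152\,t\kappa$ for $\kappa=\min\{t,S\}$, and the bound $20kt$ when the period is $k\le t$. Together these give the lemma.

*Arbitrary rewards.* We claim that every vector $v$ satisfies
$$\mathrm{sp}(T^{18t}v)\le\Big(1-\frac1{64\kappa}\Big)\mathrm{sp}(v).\tag{1}$$
Normalize $v$ to have minimum $0$ and maximum $1$. If $\|T^{16t}v\|_\infty\le\frac34$, then (1) holds. Otherwise let
$$f_i=\Big(T^iv-1+\frac i{16t}\Big)^+,\qquad 0\le i\le16t.$$
Then $f_0=0$ and $Tf_{i-1}\ge f_i-\frac1{16t}$. So $w=\max_{i\ge1}f_i$ satisfies $Tw\ge w-\frac1{16t}$ and $\|w\|_\infty\ge\frac34$. Lemma 2 gives an $i\le16t$ with $T^{i+2t}v\ge T^{2t}f_i\ge\frac1{64\kappa}$. Thus $T^{18t}v$ has entries in $[\frac1{64\kappa},1]$, which proves (1).

Since rewards lie in $[0,1]$, we have $0\le v^\star_h-T^{18t}v^\star_{h+18t}\le18t$. Therefore
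$$\mathrm{sp}(v^\star_h)\le\Big(1-\frac1{64\kappa}\Big)\mathrm{sp}(v^\star_{h+18t})+18t.$$
In the last $18t$ steps of the interval the span is at most $18t$. Backward induction gives the bound $64\kappa\cdot18t$.

*Period $k\le t$.* For $\gamma\in(0,1)$, let $(u_i)_{i\in\mathbb Z_k}$ solve the discounted equations
$$u_i(s)=\max_a\{r_i(s,a)+\gamma P_{s,a}u_{i+1}\}.$$
Put $u_{\min}=\min_{i,s}u_i(s)$, $f_i=u_i-u_{\min}$ and $w=\max_if_i$. Since $(1-\gamma)u_i$ has entries in $[0,1]$, we have $\|f_i-Tf_{i+1}\|_\infty\le1$. Hence $Tw\ge w-1$.

Take $i$ from Lemma 2, and take $j$ such that $f_j$ has a zero entry. Choose $n\in[2t,2t+k)$ with $j+n\equiv i\pmod k$. Then $f_j\ge T^nf_i-n$, so
$$0\ge\frac{\|w\|_\infty-4t}{2k}-3t,\qquad\text{and hence}\qquad\|w\|_\infty\le10kt.$$

Let $\gamma\to1$ along a subsequence on which the $f_i$ and $(1-\gamma)u_{\min}$ converge. The limits $b_i\in[0,10kt]^{\mathcal S}$ and $\rho$ satisfy $\rho+b_i(s)=\max_a\{r_i(s,a)+P_{s,a}b_{i+1}\}$. Replacing the terminal vector $0$ by $b_{h_1}$ shows that
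$$0\le b_h+(h_1-h)\rho-v^\star_h\le10kt.$$
Thus $\mathrm{sp}(v^\star_h)\le20kt$. ∎

**Lemma 4.** Cut a finite interval $[0,n)\subseteq[0,H)$ into $m$ consecutive intervals. Suppose $\pi$ has regret at most $e_i$ on the $i$th interval from every state. Then its regret on $[0,n)$ is at most $\sum_ie_i+(m-1)\bar B$.

*Proof.* Let $v^i$ be the initial optimal value vector of the $i$th interval. On that interval any policy earns at most $\max_sv^i(s)$ in expectation, while $\pi$ earns at least $\min_sv^i(s)-e_i$. By Lemma 3 these differ by at most $e_i+\bar B$. On the first interval both policies start at the same state, so the difference is at most $e_1$. ∎

The following solver does not use mixing. We prove its guarantee in Appendix A.

**Lemma 5.** Suppose the optimal value vectors of an interval of length $\ell$ have span at most $\bar B$. There is an algorithm that, with probability $1-\delta$, finds a deterministic policy whose regret on the interval is at most $\epsilon\ell$ from every state. The number of oblivious samples it uses per state-action pair is
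$$O\Big(\Big[\bar B\epsilon^{-2}+\ell\,2^{O(\sqrt{\log2\ell})}\Big]\log\frac2\epsilon\,\log\frac{2\mathrm{A_{tot}}\ell}{\epsilon\delta}\Big).$$

*Proof of Theorem 1.* Let $L=\lceil2\bar B/\epsilon\rceil$. If $H<\infty$, cut $[0,H)$ into intervals of length $L$, the last possibly shorter. If $H=\infty$ and the period is $k$, cut $[0,kL)$ into $k$ such intervals and repeat the resulting policy forever.

Run Lemma 5 on each interval with accuracy $\epsilon/4$ and failure probability $\epsilon\delta/4$, using the *same* pool of samples each time. By Markov's inequality, with probability $1-\delta$ the intervals on which the solver fails cover at most an $\epsilon/4$ fraction of the time. The regret on such an interval is at most its length. By Lemma 4, the regret per step is at most $\epsilon/4+\epsilon/4+\bar B/L\le\epsilon$. ∎

## 3 Lower Bound

Fix an odd integer $k\ge3$, an integer $N\ge1$, and parameters
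$$0<q\le\min\{1/k,\,1/100\},\qquad 0<p\le q/k,\qquad 0<\eta\le1/2.$$
Each state-action pair of our instance has a *position* in $\mathbb Z_k$. There are two kinds of states.

- A *private* state $x=(i,j)\in\mathbb Z_k\times[N]$ has $A$ actions, all with position $i$. One of them, $a^\star_x$, is *good*.
- A *shared* state is a set $\{i,-i\}\subseteq\mathbb Z_k$. It has one action for each of its elements, with that element as its position.

Let $\mu_i$ put mass $q$ on $\{i,-i\}$ and spread mass $1-q$ uniformly over $\{i\}\times[N]$. Let $\bar\mu=\frac1k\sum_i\mu_i$.

From a pair with position $i$, the next state is drawn from $\mu_{i+1}$ unless a *slip* occurs, in which case it is drawn from $\bar\mu$. The slip probability is $0$ at shared states, $(1-\eta)p$ for good actions, and $p$ for all other actions.

A pair is *in phase* at time $h$ if its position is $h$ modulo $k$. The reward $r_h$ is $1$ for pairs in phase and $0$ otherwise, so it has period $k$. Only the good actions are unknown to the learner.

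To obtain exactly $S$ states with $A$ actions each, we duplicate actions at shared states. We also add states that are never entered, earn nothing, and move to $\mu_0$. Neither change affects the arguments below.

It is convenient to generate each transition in two stages. First draw an *index* $I_h\in\mathbb Z_k$, which is uniform after a slip and is otherwise the previous position plus one. Then draw $s_h\sim\mu_{I_h}$.

### 3.1 Mixing Time

**Lemma 6.** Every stationary policy, deterministic or randomized, has mixing time at most $C_1/q$, where $C_1$ is a universal constant.

*Proof.* Under a stationary policy the index is a Markov chain. Call its transition matrix $R$. For $i\ne0$, let $x_i$ be the probability of choosing position $-i$ at the state $\{i,-i\}$, and put $x_0=\frac12$. Stationarity gives $x_i+x_{-i}=1$.

From index $i$, the chain moves through a private state to $i+1$ with probability at least $\beta=(1-q)^2$. It moves through the shared state to $-i+1$ with probability at least $qx_i$. We call the second move a *reflection*.

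Consider $k$ consecutive steps. If all are of the first kind, the index returns to its starting value. If exactly one is a reflection, taken at index $i$, the index is shifted by $-2i$. Each $i$ arises in exactly one way. Since $k$ is odd, $\lambda(-2i)=2x_i/k$ defines a probability distribution on $\mathbb Z_k$. Writing $\Lambda$ for convolution with $\lambda$, we obtain the entrywise bound
$$R^k\ge\beta^k\Big(\mathrm{Id}+\frac{kq}2\Lambda\Big).\tag{2}$$

Let $\hat\lambda$ be the Fourier transform of $\lambda$. As $\lambda\le2/k$, Parseval's identity gives $\sum_{\omega\ne0}|\hat\lambda(\omega)|^2\le1$. For $\omega\ne0$, the frequencies $\omega$ and $-\omega$ are distinct and have coefficients of equal modulus, so $|\hat\lambda(\omega)|^2\le\frac12$. Hence $\sum_{\omega\ne0}|\hat\lambda(\omega)|^4\le\frac12$. By Fourier inversion, every entry of $\Lambda^4$ is at least $\frac1{2k}$.

Let $d=\lceil8/(kq)\rceil$, so that $d\ge8$ and $kd\le9/q$. Then $\binom d4(kq/2)^4\ge(dkq/8)^4\ge1$ and $\beta^{kd}\ge e^{-19}$. Raising (2) to the power $d$ and keeping only the $\Lambda^4$ term shows that every entry of $R^{kd}$ is at least $e^{-20}/k$.

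Thus, from any state, the distribution after $kd+1\le10/q$ steps is at least $e^{-20}\bar\mu$. This Doeblin condition gives mixing time $O(1/q)$. ∎

### 3.2 Lower Bound Proofs

By Lemmas 3 and 6, all optimal value vectors have span at most $C_2k/q$. Here $C_2\ge1$ is universal, and in particular does not depend on $p$ or $\eta$. We now fix
$$p=\frac q{100\,C_2k},\qquad m=\Big\lfloor\frac k{48q}\Big\rfloor,\qquad\eta=\frac{1200\,\epsilon}{pm}.\tag{3}$$
Since $k/q\ge300$, the product $pm$ is bounded above and below by positive constants. So $\eta=\Theta(\epsilon)$. We choose $\epsilon_0\le0.005$ small enough that $\eta\le\frac12$.

The first step is to show that no policy can get into phase quickly.

**Lemma 7.** Start any policy at time $h$ with $I_h$ uniform. Let $\tau\ge h$ be the first time at which it plays a pair in phase. Then $\mathbb P(\tau<h+m)\le\frac12$.

*Proof.* At time $\tau$, either $I_\tau\equiv\tau$, or else $I_\tau\equiv-\tau$ and $s_\tau$ is shared.

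In the first case, either $\tau=h$ or the preceding step was a slip. This case contributes probability at most $1/k+mp$.

For the second case, call a time $l\in[h,h+m)$ *aligned* if $I_l\equiv-l$. Given $I_l$ and the past, $s_l$ is shared with probability $q$. So this case contributes at most $q$ times the expected number of aligned times.

Call a step *disturbed* if it starts at a shared state or is a slip. An undisturbed step increases $I_l+l$ by $2$. As $k$ is odd, two successive aligned times are at least $k$ apart unless a disturbed step lies between them. The expected number of aligned times is therefore at most $1+m/k+m(q+p)\le1+3m/k$.

Altogether,
$$\mathbb P(\tau<h+m)\le\frac1k+mp+q+\frac{3mq}k\le\frac13+\frac1{48}+\frac1{100}+\frac1{16}<\frac12.\qquad∎$$

It follows that slips are expensive.

**Lemma 8.** On the interval $[0,n)$ we have $\mu_0^\top v^\star_0\ge0.99n$. Moreover, let $h<n-m$ and let $x$ be a private state whose position is $h$ modulo $k$. Then every $a\ne a^\star_x$ satisfies $v^\star_h(x)-Q_h(x,a)\ge400\epsilon$.

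*Proof.* Let $u_h=\mu_{h\bmod k}^\top v^\star_h$ and $\bar u_h=\bar\mu^\top v^\star_h$. A pair that is in phase at time $h$ and has slip probability $p'\le p$ satisfies
$$Q_h(s,a)=1+u_{h+1}-p'(u_{h+1}-\bar u_{h+1}).\tag{4}$$
By (3) and the span bound, the last term has absolute value at most $0.01$.

Every state in the support of $\mu_{h\bmod k}$ has an action in phase. Hence $u_h\ge u_{h+1}+0.99$, which proves the first claim. It also follows that $Q_h(s,a)\le u_h+0.02$ for every pair in phase.

Now run the optimal policy from $\bar\mu$ at a time $h\le n-m$. It earns nothing before the time $\tau$ of Lemma 7. Writing $\tau'=\min\{\tau,n\}$, we get
$$\bar u_h\le\mathbb E[u_{\tau'}]+0.02\le u_h-0.99\,\mathbb E[\tau'-h]+0.02\le u_h-\frac m3.$$
The last step uses $\mathbb E[\tau'-h]\ge m/2$, which follows from Lemma 7. By (4), for $h<n-m$ the good action beats every other action at $x$ by at least $\eta pm/3=400\epsilon$. ∎

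Next we show that a near-optimal policy reveals most of the good actions. Fix a policy $\pi$ and a horizon $n\ge k$. For a private state $x=(i,j)$, consider the times $h<n$ with $h\equiv i$. Let $\hat\pi(a|x)$ be the average of $\pi_h(a|x)$ over these times, and let $\omega_x$ be their number divided by $nN$. Then $\sum_x\omega_x=1$ and $\omega_x\le2/(kN)$. Define
$$\mathrm{score}(\pi)=\sum_x\omega_x\,\hat\pi(a^\star_x|x).$$

**Lemma 9.** Let $n\ge100m$. If $\pi$, started from $\mu_0$, has regret at most $2\epsilon n$ on $[0,n)$, then $\mathrm{score}(\pi)\ge0.95$.

*Proof.* By Lemma 8, $\pi$ earns at least $0.98n$. Its expected reward at time $h$ is at most $\mathbb P(I_h\equiv h)+q$. Therefore $\sum_h\mathbb P(I_h\not\equiv h)\le0.03n$.

Let $\mathrm{err}_h$ be the average of $1-\pi_h(a^\star_x|x)$ over the $N$ private states with position $h$ modulo $k$. The regret equals the expected sum of the nonnegative gaps $v^\star_h(s_h)-Q_h(s_h,a_h)$. So Lemma 8 gives
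$$2\epsilon n\ge400\epsilon(1-q)\sum_{h<n-m}\mathbb P(I_h\equiv h)\,\mathrm{err}_h\ge396\,\epsilon\Big(\sum_{h<n}\mathrm{err}_h-0.04n\Big).$$
Hence $1-\mathrm{score}(\pi)=\frac1n\sum_h\mathrm{err}_h\le0.05$. ∎

*Proof of Theorem 2.*

*Parameters.* Let $t_0=t_{\rm mix}/C_1$. Let $k$ be the largest odd integer that is at most $\min\{K,\,S/2,\,t_0,\,\sqrt H/2\}$, and set
$$1/q=\min\{t_0,\ H/(4k)\},\qquad N=\lfloor S/k\rfloor-1.$$
For $C_0$ large enough, we have $k\ge3$, $q\le\min\{1/k,1/100\}$ and $100m\le H$. The instance has at most $S$ states before padding, and $kN\ge S/3$. Its mixing time is at most $t_{\rm mix}$ by Lemma 6.

Moreover, $k/q=\min\{kt_0,H/4\}=\Omega(B)$. Indeed, either $k=\Omega(\min\{K,S,t_{\rm mix}\})$, or $k=\Omega(\sqrt H)$ and then $kt_0\ge k^2=\Omega(H)$.

*Near-optimal policies have high score.* If $H<\infty$, Lemma 9 with $n=H$ shows that every $\epsilon$-optimal policy has score at least $0.95$.

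If $H=\infty$, define $\hat\pi$, $\omega$ and the score as limits when $n\to\infty$. These limits exist because $\pi$ is periodic. For $n$ a multiple of $k$, repeating the optimal policy of $[0,n)$ has value at least $(\mu_0^\top v^\star_0-C_2k/q)/n$. So an $\epsilon$-optimal policy has regret at most $2\epsilon n$ from $\mu_0$ for all large such $n$. Its score is again at least $0.95$.

Now draw the good actions independently and uniformly. An algorithm as in the theorem returns a policy with
$$\mathbb E[\mathrm{score}]\ge\tfrac34\cdot0.95>0.7.\tag{5}$$

*High score needs many queries.* Suppose the algorithm makes at most $n_{\rm tot}$ queries, and put $n_0=A/(200\eta^2p)$. Fix a private state $x$ and the good actions of all other states. Stop the algorithm just before its number of queries at $x$ would exceed $n_0$. Let $Y_a=\hat\pi(a|x)$ if it finishes without being stopped, and $Y_a=0$ otherwise. Let $n_a$ count its queries to $(x,a)$.

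Write $\mathbb P_a$ for the law of the stopped run when $a^\star_x=a$. Write $\mathbb P_0$ for the law when all actions at $x$ have slip probability $p$. A sample is a function of the slip indicator and of independent randomness, and
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}((1-\eta)p)\big)\le\frac{\eta^2p^2}{(1-\eta)p\,(1-(1-\eta)p)}\le4\eta^2p.$$
By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\eta^2p\,\mathbb E_0[n_a]$. Since $\sum_aY_a\le1$ and $\sum_an_a\le n_0$, Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_a[Y_a]\le\frac1A+\sqrt{\frac{2\eta^2p\,n_0}A}\le0.6.$$

In any run, at most $n_{\rm tot}/n_0$ states receive more than $n_0$ queries. Therefore
$$\mathbb E[\mathrm{score}]\le0.6+\frac2{kN}\cdot\frac{n_{\rm tot}}{n_0}.$$
Comparing with (5) yields
$$n_{\rm tot}\ge\frac{kNA}{4000\,\eta^2p}=\Omega\Big(\frac{SA}{\epsilon^2}\cdot\frac kq\Big)=\Omega\Big(\frac{\mathrm{A_{tot}}B}{\epsilon^2}\Big).\qquad∎$$

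## 4 Discussion

The linear dependence on $t_{\rm mix}$ proved in [1] relies on the reward being fixed. The transition matrices of Section 3 can be solved with $\widetilde O(\mathrm{A_{tot}}t_{\rm mix}\epsilon^{-2})$ samples for any fixed reward [4]. For one known periodic reward they require $\Omega(\mathrm{A_{tot}}t_{\rm mix}^2\epsilon^{-2})$. Two questions remain open.

**Closing the gap at constant accuracy.** For constant $\epsilon$, our bounds differ by a factor $2^{O(\sqrt{\log B})}$ in addition to logarithms. This factor comes from the recursion in Lemma 5, and we do not know whether it is necessary.

**Random reward schedules.** Our rewards follow a calendar that is known in advance. It would be interesting to know whether the quadratic upper bound persists when they are driven by an observed external Markov chain.

## References

1. Y. Jin, A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. arXiv:2106.07046, 2021.
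2. Y. Jin, A. Sidford. Efficiently solving MDPs with stochastic mirror descent. ICML 2020.
3. M. Wang. Primal-dual π learning: sample complexity and sublinear run time for ergodic Markov decision problems. 2017.
4. S. Wang, J. Blanchet, P. Glynn. Optimal sample complexity for average reward Markov decision processes. arXiv:2310.08833.
5. J. Wang, M. Wang, L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. 2022.
6. M. Zurek, Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. NeurIPS 2024.
7. M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
8. M. Zurek, Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.
9. Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
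10. A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS 2018.
11. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
12. A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT 2020.
13. G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. NeurIPS 2020.
14. C. Dann, E. Brunskill. Sample complexity of episodic fixed-horizon reinforcement learning. arXiv:1510.08906.
15. J. O. Riis. Discounted Markov programming in a periodic process. Operations Research, 1965.
16. A. Aniket, A. Chattopadhyay. Online reinforcement learning for periodic MDP. arXiv:2207.12045.
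17. E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
18. A. Federgruen, P. J. Schweitzer, H. C. Tijms. Contraction mappings underlying undiscounted Markov decision problems. J. Math. Anal. Appl., 1978.
19. D. Aldous, L. Lovász, P. Winkler. Mixing times for uniformly ergodic Markov chains. Stochastic Process. Appl., 1997.
20. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

## A Omitted Proofs for the Upper Bound

We prove Lemma 5. The error of an approximate solution will be measured along all policies at once, with an allowance for policies that take visibly poor actions. This measure behaves well under both concatenation and refinement, which makes a recursion possible.

**Definitions.** Work on an interval $[0,\ell)$. For an array $x=(x_h(s,a))$, write
$$\langle x\rangle=\mathbb E\sum_{h_0\le h<\ell}x_h(s_h,a_h).$$
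An inequality between brackets is asserted for every policy, starting time $h_0$ and starting state, with the same choice on both sides. For a sequence of vectors $v$, write $(Pv)_h(s,a)=P_{s,a}v_{h+1}$. Let $\sigma(v)_h(s,a)$ be the standard deviation of $v_{h+1}$ under $P_{s,a}$.

An *instance* $(c,u)$ consists of real rewards $c$ and a terminal vector $u$. It has *size* $M$ if $\|u\|_\infty\le M$ and $c=\zeta-\Delta$, where
$$\min_a\Delta_h(s,a)=0\ \text{ for all }h,s,\qquad\langle|\zeta|\rangle\le M+\tfrac14\langle\Delta\rangle.$$
The last inequality also holds on any subinterval, since a policy can be extended by actions with $\Delta=0$.

A *solution* is a pair $(v,z)$ with $v_\ell=u$ and $v_h(s)=\max_a(c_h+z_h)(s,a)$. Its *gaps* are $g=v-c-z\ge0$, and its *residual* is $\theta=z-Pv$. It has *error* $(E,\kappa)$ if
$$\langle|\theta|\rangle\le E+\kappa\langle g\rangle.$$
Solutions on consecutive intervals, with matching boundary vectors and errors $(E_i,\kappa)$, concatenate to a solution with error $(\sum_iE_i,\kappa)$.

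**Total variance.** Suppose $0\le F_h\le R$ and $F_h(s)-P_{s,a}F_{h+1}\le D_h(s,a)$ for some $D\ge0$. Then $F_h(s)^2-(P_{s,a}F_{h+1})^2\le2RD_h(s,a)$. Telescoping gives
$$\langle\sigma(F)^2\rangle\le R^2+2R\langle D\rangle.\tag{6}$$

**Lemma 10.** If an instance has size $M$ and a solution has error $(M,\frac14)$, then
$$\text{(i) }\|v_h\|_\infty\le3M,\qquad\text{(ii) }\langle\Delta\rangle\le8M+\tfrac53\langle g\rangle,\qquad\text{(iii) }\langle\sigma(v)\rangle\le\sqrt\ell\,\big(10M+\langle g\rangle\big).$$

*Proof.* Telescoping the identity $v-Pv=g-\Delta+\zeta+\theta$ gives
$$-3M+\tfrac34\langle g\rangle-\tfrac54\langle\Delta\rangle\le v_{h_0}(s)\le3M+\tfrac54\langle g\rangle-\tfrac34\langle\Delta\rangle.$$
Part (i) follows by taking a policy with $\Delta=0$ on the left and a policy with $g=0$ on the right. Part (ii) follows from (i) and the right-hand inequality.

For (iii), apply (6) to $F=v+3M$ with $R=6M$ and $D=g+|\zeta|+|\theta|$. By (ii), $\langle D\rangle\le4M+\frac53\langle g\rangle$. Hence
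$$\langle\sigma(v)^2\rangle\le84M^2+20M\langle g\rangle\le(10M+\langle g\rangle)^2,$$
and Cauchy–Schwarz finishes the proof. ∎

**Estimation.** The routine $\mathrm{Est}(v,n)$ draws $O(\log(1/\delta'))$ groups of $4\lceil n\rceil$ fresh samples at each state-action pair. For each $(h,s,a)$ it returns the median $y_h(s,a)$ of the group means of $v_{h+1}$. The same samples serve all $h$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\ell\mathrm{A_{tot}}\delta'$,
$$\xi:=y-Pv\quad\text{satisfies}\quad|\xi|\le\sigma(v)/\sqrt n.$$
We assume below that all calls succeed.

**Refinement.** Given a solution $(v,z)$ of $(c,u)$ and $y=\mathrm{Est}(v,n)$, the *shaped instance* is $(c',0)$, where
$$c'=c+y-v=(\xi-\theta)-g.\tag{7}$$
Suppose $(v',z')$ solves the shaped instance with gaps $g'$ and residual $\theta'$. Then $(v+v',\,y+z')$ solves $(c,u)$ with gaps $g'$ and residual $\xi+\theta'$. We call it the *refined solution*.

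Fix $d=\lceil\sqrt{\log_22\ell}\,\rceil$, $b=2^d$ and $\alpha=1/(24b^2)$. Then
$$\ell\le b^d\le2\ell\cdot4^d,\qquad\alpha\le\tfrac1{96},\qquad(d+1)\alpha\le\tfrac1{48}.$$

**Lemma 11.** For $0\le j\le d$ there is a procedure $\mathrm{Solve}_j$ with the following guarantee. On any instance of size $M$ and length at most $b^j$, it returns a solution with error $(\alpha M,(j+1)\alpha)$. It does not need to know $M$, and it uses $O(2^jb^{j+4}\log(1/\delta'))$ samples per pair.

*Proof.* For $j=0$, take $z=\mathrm{Est}(u,\alpha^{-2})$. Then $|\theta|\le\alpha M$.

For $j\ge1$, define a *sweep* as follows. Cut the interval into at most $b$ pieces of length at most $b^{j-1}$, and solve them from last to first with $\mathrm{Solve}_{j-1}$.

We claim that on an instance of size $M$ a sweep has error $(3b\alpha M,j\alpha)$. Inductively, the part solved so far has at most this error, which is within $(M,\frac14)$. By Lemma 10(i), the next piece has a terminal vector of norm at most $3M$. That piece therefore has size $3M$, and it adds at most $3\alpha M$ to the error. This proves the claim.

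The procedure $\mathrm{Solve}_j$ has three steps:

1. Sweep $(c,u)$ to obtain $(v,z)$.
2. Compute $y=\mathrm{Est}(v,\,1600\,b^j\alpha^{-2})$.
3. Sweep the shaped instance and return the refined solution.

By Lemma 10(iii), $\langle|\xi|\rangle\le\frac\alpha{40}(10M+\langle g\rangle)$. By (7), the shaped instance has size $M'=4b\alpha M\le M$, with $g$ in the role of $\Delta$. The second sweep therefore has error $(3b\alpha M',j\alpha)=(\alpha M/2,\,j\alpha)$.

Lemma 10(ii), applied to the shaped instance, gives $\langle g\rangle\le8M+\frac53\langle g'\rangle$. Hence
$$\langle|\xi+\theta'|\rangle\le\frac\alpha{40}\Big(18M+\frac53\langle g'\rangle\Big)+\frac{\alpha M}2+j\alpha\langle g'\rangle\le\alpha M+(j+1)\alpha\langle g'\rangle.$$

The sample count satisfies $n_j\le2b\,n_{j-1}+O(b^{j+4}\log(1/\delta'))$, which gives the stated bound. ∎

*Proof of Lemma 5.* We first bound the variance of $v^\star$. Let $F_h=\max_sv^\star_h(s)-v^\star_h$. Since rewards lie in $[0,1]$, the hypotheses of (6) hold with $R=\min\{\bar B,\ell\}$ and $D=1$. Thus $\langle\sigma(v^\star)^2\rangle\le3\bar B\ell$, and so
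$$\langle\sigma(v^\star)\rangle\le\ell\sqrt{3\bar B}.$$

The instance $(r,0)$ has size $\ell$, so $\mathrm{Solve}_d$ returns a solution with error $(\ell,\frac18)$. We show how to turn a solution $(v,z)$ with error $(E,\frac18)$ into one with error $(E/2,\frac18)$ whenever $E\ge\epsilon\ell/10$.

The pair $(v-v^\star,\,z-Pv^\star)$ solves the instance $(r+Pv^\star-v^\star,\,0)$ with the same gaps and residual as $(v,z)$. That instance has size $E$, by taking $\zeta=0$. Lemma 10(iii) and the triangle inequality for $\sigma$ give
$$\langle\sigma(v)\rangle\le\ell\sqrt{3\bar B}+\sqrt\ell\,\big(10E+\langle g\rangle\big).$$
Take $y=\mathrm{Est}\big(v,\,10^4\max\{\ell,\,3\bar B\epsilon^{-2}\}\big)$. Then
$$\langle|\xi|\rangle\le\frac{\epsilon\ell+10E+\langle g\rangle}{100}\le\frac E5+\frac{\langle g\rangle}{100}.$$

By (7), the shaped instance has size $6E/5$. So $\mathrm{Solve}_d$ solves it with error $(E/80,\frac1{48})$. Lemma 10(ii) gives $\langle g\rangle\le10E+2\langle g'\rangle$. The refined solution therefore satisfies
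$$\langle|\xi+\theta'|\rangle\le\Big(\frac15+\frac1{10}+\frac1{80}\Big)E+\Big(\frac1{50}+\frac1{48}\Big)\langle g'\rangle\le\frac E2+\frac18\langle g'\rangle.$$

After $\lceil\log_2(5/\epsilon)\rceil$ rounds we have a solution with error $(E,\frac18)$ for some $E\le\epsilon\ell/5$. Return a deterministic policy that always takes an action of zero gap.

Every policy started at time $0$ in state $s$ satisfies $v_0(s)=\langle r\rangle+\langle g\rangle+\langle\theta\rangle$. For the returned policy this gives $\langle r\rangle\ge v_0(s)-E$. For an optimal policy it gives $v^\star_0(s)\le v_0(s)+E$. The regret is thus at most $2E\le\epsilon\ell$.

There are $O((2b)^d\log(2/\epsilon))=(2\ell)^{O(1)}\log(2/\epsilon)$ calls to $\mathrm{Est}$. Each uses fresh samples, in a number fixed in advance. By a union bound it suffices to take $\log(1/\delta')=O(\log(2\mathrm{A_{tot}}\ell/(\epsilon\delta)))$. Since $2^db^{d+4}=\ell\,2^{O(d)}$, the total number of samples is as claimed. ∎
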